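# A short proof of the mean-square rate of a kernel estimator for parabolic SPDE's with time-dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huebner and Lototsky bounded the mean-square error of a kernel estimator of a time-dependent coefficient in a diagonalizable stochastic parabolic equation. Their bound holds for Hölder coefficients, away from the ends of the time interval, under conditions on the orders and eigenvalues of the operators and for a prescribed bandwidth and cutoff. We give a shorter proof with the same assumptions and the same rate. The cutoff is shown to act as a drift of bounded energy added to the noise, so that the whole random error is controlled by one second moment.

## 1. Introduction

Stochastic parabolic equations model quantities that diffuse under random forcing, such as the temperature of the upper ocean [Piterbarg and Rozovskii (1996)]. Their coefficients usually have to be inferred from data. In the spectral approach the data are the first $N$ Fourier coefficients of the solution on a fixed time interval, and $N\to\infty$. Huebner, Khasminskii and Rozovskii (1993) and Huebner and Rozovskii (1995) developed this approach for a constant coefficient.

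For a coefficient that depends on time, Huebner and Lototsky (2000a) introduced a kernel estimator, adapting a method of Kutoyants for independent copies of a diffusion. They treated a sieve estimator in (2000b). Prakasa Rao (2001) studied kernel estimation in a related model as the noise vanishes. The subject is surveyed by Lototsky (2009) and Cialenco (2018).

This paper concerns the main theorem of Huebner and Lototsky (2000a). The equation is
$$du=(A_0+\theta_0(t)A_1)u\,dt+dW$$
in $d$ space dimensions, with a deterministic initial condition. The operators have common eigenfunctions and orders $m_0,m_1$. Put $2m=\max(m_0,m_1)$ and $q=2(m_1-m)/d$. Suppose that $q>-1$, that $\theta_0$ has Hölder smoothness $\beta$, and that the eigenvalues, kernel and tuning parameters are as in Theorem 3.1 below. Then the estimator satisfies
$$E|\hat\theta^N(t)-\theta_0(t)|^2=O\big(N^{-2\beta(q+1)/(4\beta+1)}\big),$$
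uniformly over the parameter class and over compact subsets of $(0,T)$.

The original proof is the only one we know of. It splits the error into a bias, a martingale and a third term, which arises because the estimator divides by the Fourier coefficients and must cut them off near zero. The third term is the most laborious. It is handled with a small-ball probability estimate, the independence of the Fourier coefficients, a decomposition into mean and variance, and a bound on a double time integral.

We show that none of these four steps is needed. The cutoff has the same effect as adding a drift to the driving Brownian motion, and the prescribed tuning bounds the energy of that drift by a constant on every path. The error is then the bias plus a single stochastic integral.

The two estimates that remain, the usual kernel bias bound [see, e.g., Tsybakov (2009), Section 1.2] and a Gaussian moment bound, also occur in Huebner and Lototsky (2000a). Both are proved here in full. Measuring a drift by its energy, or squared Cameron–Martin norm, is a classical idea. Our contribution is to apply it to the cutoff, in (3.6) and (3.7).

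Section 2 describes the model, Section 3 contains the theorem and its proof, and Section 4 illustrates the argument on the heat equation.

## 2. The model

We write $x_N\sim y_N$ if $x_N/y_N$ has a finite nonzero limit.

Let $G$ be a smooth bounded domain in $\mathbb R^d$ or a smooth compact $d$-dimensional manifold without boundary. Let $A_0,A_1$ be known differential operators on $G$ of orders $m_0,m_1$, with smooth real coefficients and, in the case of a domain, zero boundary conditions. On a stochastic basis carrying a cylindrical Brownian motion $W$ in $L_2(G)$, consider
$$du(t,x)=(A_0+\theta_0(t)A_1)u(t,x)\,dt+dW(t,x),\quad 0<t\le T,\qquad u(0,x)=u_0(x),\tag{2.1}$$
where $\theta_0$ is bounded and measurable. With $2m=\max(m_0,m_1)$, the standing assumptions are:

**(H1)** $L_2(G)$ has an orthonormal basis $\{\varphi_k\}_{k\ge1}$ with $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$.

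**(H2)** $|\nu_k|\sim k^{m_1/d}$, and the functions $\mu_k(t)=-(\kappa_k+\theta_0(t)\nu_k)$ satisfy $\alpha_k\le\mu_k(t)\le\beta_k$ on $[0,T]$ for some $\alpha_k\sim\beta_k\sim k^{2m/d}$.

The space $H^\gamma(G)$ consists of the series $\sum_k f_k\varphi_k$ with $\sum_k k^{2\gamma/d}f_k^2<\infty$.

By (H1), the Fourier coefficients $u_k=(u,\varphi_k)$ of the solution obey
$$du_k(t)=-\mu_k(t)u_k(t)\,dt+dw_k(t),\qquad u_k(0)=(u_0,\varphi_k),\tag{2.2}$$
where the $w_k=(W,\varphi_k)$ are independent standard Brownian motions. The observations are $u_1,\dots,u_N$ on $[0,T]$. Equation (2.1) will be used only through the scalar linear equations (2.2).

## 3. Main result

A *compactly supported kernel of order* $K\ge0$ is an integrable function $R$ with compact support such that $\int R(x)\,dx=1$ and $\int x^jR(x)\,dx=0$ for $1\le j\le K$. Given a bandwidth $h_N>0$ and a cutoff $v_N>0$, set
$$F_{\nu,N}=\sum_{k=1}^N\nu_k,\qquad U_{k,N}(s)=\begin{cases}1/u_k(s),&|u_k(s)|>v_N,\\ 1/v_N,&|u_k(s)|\le v_N.\end{cases}$$
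The estimator of Huebner and Lototsky is
$$\hat\theta^N(t)=\frac1{h_NF_{\nu,N}}\sum_{k=1}^N\int_0^TR\Big(\frac{s-t}{h_N}\Big)U_{k,N}(s)\big(du_k(s)-\kappa_ku_k(s)\,ds\big).\tag{3.1}$$

**Definition 3.1.** Let $\beta=K+\alpha$, with $K\ge0$ an integer and $0<\alpha\le1$, and fix positive numbers $L,C_1,C_2,N_0$. The class $\Theta_L^\beta$ consists of the functions $\theta\in C^K(0,T)$ such that, for all $s,t\in(0,T)$,

**(P1)** $|\theta^{(K)}(t)-\theta^{(K)}(s)|\le L|t-s|^\alpha$;

**(P2)** $C_1k^{2m/d}\le-(\kappa_k+\theta(t)\nu_k)\le C_2k^{2m/d}$ for all $k>N_0$.

**Theorem 3.1** [Huebner and Lototsky (2000a)]. *Assume (H1), (H2) and the following:*

**(A1)** *$u_0$ is a deterministic element of $H^{-\gamma}(G)$ for some $\gamma>d/2$;*

**(A2)** *$q:=2(m_1-m)/d>-1$;*

**(A3)** *$|F_{\nu,N}|\sim N^{1+m_1/d}$;*

**(A4)** *$\theta_0\in\Theta_L^\beta$ with $\beta=K+\alpha$, and the kernel $R$ is bounded, compactly supported and of order $K$;*

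**(A5)** *$h_N\sim N^{-(q+1)/(4\beta+1)}$ and $v_N\sim h_N^{2\beta}N^{-m/d}$.*

*Then, whenever $0<t_1\le t_2<T$,*
$$\limsup_{N\to\infty}\ \sup_{\theta_0\in\Theta_L^\beta}\ \sup_{t\in[t_1,t_2]}N^{2\beta(q+1)/(4\beta+1)}\,E|\hat\theta^N(t)-\theta_0(t)|^2<\infty.$$

**Remark 3.2.** (i) The original statement is printed with $\lim$. Its proof establishes boundedness for large $N$, so we write $\limsup$.

(ii) Assumption (A5) and the definition of $q$ give
$$h_Nv_N^2N^{1+2m_1/d}\sim h_N^{4\beta+1}N^{q+1}\sim1.\tag{3.2}$$
Up to a constant factor, the left side will bound the energy of the drift produced by the cutoff.

**Proof of Theorem 3.1.** Abbreviate $h_N,v_N,F_{\nu,N},U_{k,N}$ to $h,v,F,U_k$. By (A5), it suffices to bound the mean-square error by $Ch^{2\beta}$. Here and below, $C$ may change from line to line but is independent of $N$, $k$, $\theta_0$ and the time variables.

Let $R$ vanish outside $[-a,a]$. Put $\rho(s)=h^{-1}R((s-t)/h)$, which vanishes outside $I=[t-ah,t+ah]$. Since $h\to0$, we may take $N$ so large that $F\neq0$ and $I\subset[t_1/2,T)$ for all $t\in[t_1,t_2]$. For $k\le N$ we have, on $(0,T)$,
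$$|\nu_k|\le CN^{m_1/d},\qquad|\theta_0|\le C,\qquad\mu_k\le CN^{2m/d}.\tag{3.3}$$
The first bound comes from (H2), and the second from (P2) at one fixed index with $\nu_k\ne0$. The third follows from (P2) if $k>N_0$, and from the second otherwise.

*A second moment.* Let $s\in I$ and $\delta=(t_1/2)N^{-2m/d}\le s$. By (2.2) and (A1), $u_k(s)$ is Gaussian with variance
$$\int_0^s\exp\Big(-2\int_r^s\mu_k(\tau)\,d\tau\Big)dr\ge\delta e^{-Ct_1},$$
where we kept only $r\in[s-\delta,s]$ and used (3.3). Its density is therefore at most $CN^{m/d}$, whatever its mean, and
$$EU_k^2(s)\le CN^{m/d}\int_{\mathbb R}\frac{dx}{\max(x^2,v^2)}=\frac{4CN^{m/d}}{v}.\tag{3.4}$$

*The bias.* Let $p$ be the Taylor polynomial of $\theta_0$ at $t$ of degree $K$. Taylor's formula and (P1) give $|\theta_0(s)-p(s)|\le L|s-t|^\beta$, and the moment conditions on $R$ give $\int_I\rho p\,ds=p(t)=\theta_0(t)$. Hence
$$\Big|\int_I\rho\,\theta_0\,ds-\theta_0(t)\Big|\le L(ah)^\beta\int_{\mathbb R}|R(x)|\,dx\le Ch^\beta.\tag{3.5}$$

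*The random error.* Define $b_k=\theta_0\nu_k(u_k-1/U_k)$. By (2.2),
$$U_k(du_k-\kappa_ku_k\,ds)=\theta_0\nu_k\,ds+U_k(dw_k+b_k\,ds).$$
Multiply by $\rho/F$, sum over $k\le N$ and integrate. In terms of the $\mathbb R^N$-valued processes $w=(w_k)$, $b=(b_k)$ and $H=(\rho U_k/F)$, the result is
$$Z:=\hat\theta^N(t)-\int_I\rho\,\theta_0\,ds=\int_IH\cdot(dw+b\,ds).\tag{3.6}$$
The definition of $U_k$ gives $|u_k-1/U_k|\le2v$. So, by (3.3) and (3.2), on every path
$$\int_I|b|^2\,ds\le Chv^2N^{1+2m_1/d}\le C.\tag{3.7}$$
The process $H$ is bounded and predictable. The Itô isometry and the Cauchy–Schwarz inequality therefore yield
$$EZ^2\le2E\Big[\Big(1+\int_I|b|^2\,ds\Big)\int_I|H|^2\,ds\Big]\le C\,E\int_I|H|^2\,ds.$$
Using first (3.4) and $\int_I\rho^2\,ds\le C/h$, then (A3), and finally (3.2) and (A5), we obtain
$$EZ^2\le\frac{CN^{1+m/d}}{hvF^2}\le\frac{C\,vN^{m/d}}{hv^2N^{1+2m_1/d}}\le Ch^{2\beta}.$$
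Together with (3.5), this gives $E|\hat\theta^N(t)-\theta_0(t)|^2\le Ch^{2\beta}$. $\square$

**Remark 3.3.** The integral $\int_IH\cdot b\,ds$ is the term $J_3$ of Huebner and Lototsky (2000a). Their separate analysis gives $EJ_3^2\le C(h^{4\beta}+h^{2\beta}/N)$, which is finer than our bound $Ch^{2\beta}$ for that term. The theorem gains nothing from the refinement, because the bounds for the squared bias and the martingale are already of order $h^{2\beta}$.

## 4. Example

We follow the argument through the example of Huebner and Lototsky (2000a),
$$du=(\theta_0(t)u_{xx}-u)\,dt+dW,\qquad0<t\le1,\quad0<x<1,$$
with zero initial and boundary values. Here $\kappa_k=-1$ and $\nu_k=-\pi^2k^2$, so $d=m=1$ and $m_1=q=2$.

Suppose that $1\le\theta_0\le5$ and that $\theta_0'''$ is Lipschitz with constant $L$. Then $\theta_0\in\Theta_L^4$ with $C_1=\pi^2$ and $C_2=1+5\pi^2$. Take the kernel $R(x)=\frac38(3-5x^2)\mathbf 1_{\{|x|\le1\}}$, which has order 3, together with $h_N=N^{-3/17}$ and $v_N=N^{-41/17}$.

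The drift in (3.6) satisfies $|b_k|\le10\pi^2N^2v_N$. Its energy on the window of length $2h_N$ is thus at most
$$200\pi^4\,h_Nv_N^2N^5=200\pi^4,$$
regardless of $N$ and of the observed path. The mean square of the random error is then at most $Cv_NN$, and the squared bias is at most $Ch_N^8$. Since $v_NN=h_N^8=N^{-24/17}$, we get, for $0<t_1\le t_2<1$ and all large $N$,
$$\sup_{t\in[t_1,t_2]}E|\hat\theta^N(t)-\theta_0(t)|^2\le CN^{-24/17}.$$

## References

Cialenco, I. (2018). Statistical inference for SPDEs: an overview. *Stat. Inference Stoch. Process.* **21** 309–329. arXiv:1712.05445.

Huebner, M., Khasminskii, R. and Rozovskii, B. L. (1993). Two examples of parameter estimation for stochastic partial differential equations. In *Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur* 149–160. Springer, New York.

Huebner, M. and Lototsky, S. (2000a). Asymptotic analysis of a kernel estimator for parabolic SPDE's with time-dependent coefficients. *Ann. Appl. Probab.* **10** 1246–1258.

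Huebner, M. and Lototsky, S. (2000b). Asymptotic analysis of the sieve estimator for a class of parabolic SPDEs. *Scand. J. Statist.* **27** 353–370.

Huebner, M. and Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* **103** 143–163.

Lototsky, S. V. (2009). Statistical inference for stochastic parabolic equations: a spectral approach. *Publ. Mat.* **53** 3–45.

Piterbarg, L. and Rozovskii, B. L. (1996). Maximum likelihood estimators in the equations of physical oceanography. In *Stochastic Modelling in Physical Oceanography* 397–421. Birkhäuser, Boston.

Prakasa Rao, B. L. S. (2001). Nonparametric inference for a class of stochastic partial differential equations II. *Stat. Inference Stoch. Process.* **4** 41–52.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
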